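# A Sharp Excess Risk Bound for Nearest Neighbor Classifiers with Metrics Learned by Leave-One-Out

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $k$-nearest neighbor classifier whose metric and $k$ are both chosen by minimizing the leave-one-out error. For $n$ examples and $M$ candidate metrics, we show that the worst-case excess risk over the best candidate is

$$\min\Big\{1,\ \Big(\frac{\log M}{n}\Big)^{1/3}+\frac{\log M}{\sqrt n}\Big\}$$

up to a factor $n^{o(1)}$. The sample complexity is therefore *quadratic* in $\log M$, whereas that of hold-out validation is linear. The upper bound needs no condition on the distribution, the dimension or $k$, and it extends to parametric classes of metrics. Our main tool is a one-sided concentration inequality for threshold rules that do not see their own coordinate.

## 1. Introduction

The accuracy of the $k$-nearest neighbor ($k$-NN) classifier depends on its metric, which is often fitted to the training data. The usual criterion is the leave-one-out (LOO) error. It is used directly for feature selection (Moore & Lee, 1994) and in smoothed form for Mahalanobis metrics (Goldberger et al., 2004). We ask how large a class of metrics can be searched in this way before the criterion overfits.

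The classical guarantees concern one fixed metric. Rogers & Wagner (1978) bounded the mean squared error of the LOO estimate by $O(k/n)$. Exponential inequalities were given by Devroye & Wagner (1979), Devroye et al. (1996, Chapter 24) and Celisse & Mary-Huard (2018). Their exponents are at best of order $n/k$, so a union bound needs $k\log M\ll n$ and says nothing when $k$ is unrestricted. Bax et al. (2014) obtained error bounds of width $O(\sqrt{(k+\log n)/n})$ from a different validation scheme, and they left open the extension to a metric selected from a parameterized class. Azadkia (2019) analyzed the LOO choice of $k$ in fixed-design regression. Sample complexity results for metric learning, such as Verma & Branson (2015), treat pairwise losses or Lipschitz classifiers and do not cover the LOO error of $k$-NN.

Our starting point is an idea from universal denoising. Moon (2017) fixes the clean data as an individual sequence and considers denoisers that choose their action at each location from the *other* noisy symbols. This blind spot makes a loss estimate unbiased. The excess loss of its minimizer is then controlled by uniform concentration of the estimate on the true loss, although the summands overlap. We cast LOO in the same form. The individual sequence is a double sample, the noise is the sequence of bits marking the training set, and the prediction at a point is blind to that point's bit. Moon's bound has a term of order $k/\sqrt n$, so the concentration step needs a new argument.

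With that argument we determine the worst-case excess risk for all $M$, up to $n^{o(1)}$. LOO can safely search $\exp(n^{1/2-\eta})$ metrics together with every $k$, for any fixed $\eta>0$. It can have constant excess risk with $\exp(O(\sqrt n\log n))$ metrics.

Section 2 sets up the problem and Section 3 states the results. Section 4 derives the upper bounds from four lemmas, and Section 5 concludes. The lemmas and the lower bound are proved in the Appendix.

## 2. Notations and Preliminaries

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathcal X\times\{\pm1\}$. Put $\operatorname{sgn}(x)=1$ for $x>0$ and $\operatorname{sgn}(x)=-1$ otherwise. Logarithms are natural.

Given a metric $\rho$ and $1\le k\le n-1$, the classifier $g_{\rho,k}(x)$ sorts the sample by $\rho(x,X_j)$, breaks distance ties by index, and returns the sign of the sum of the first $k$ labels. We write $g^{(i)}_{\rho,k}$ for the same rule with example $i$ deleted. The true and LOO errors are

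$$R(\rho,k)=\mathbb P\big(g_{\rho,k}(X)\ne Y\mid \text{sample}\big),\qquad \hat R(\rho,k)=\frac1n\sum_{i=1}^n\mathbf 1\{g^{(i)}_{\rho,k}(X_i)\ne Y_i\}.$$

Let $\mathcal P$ be a class of metrics, and let $(\hat\rho,\hat k)$ be any minimizer of $\hat R$ over $\mathcal P$ and all $k$. Its excess risk is

$$\mathcal E_n=\mathbb E R(\hat\rho,\hat k)-\inf_{\rho\in\mathcal P,\,k}\mathbb E R(\rho,k).$$

We assume that the suprema and minimizers involved are measurable. The upper bounds use none of the metric axioms.

The *neighbor table* of $\rho$ on a list of points records, for each point, the sorted order of the others. Throughout, $M\ge2$ is an upper bound on the number of tables that $\mathcal P$ induces on any $2n$ points. For a finite class we may take $M=\max\{2,|\mathcal P|\}$, so selecting among $d$ features gives $\log M=O(d)$. For Mahalanobis metrics with $d$ free matrix entries, a table is determined by the signs of at most $(2n)^3$ linear forms in those entries, so $\log M=O(d\log n)$.

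## 3. Main Results

**Theorem 1.** *For every $\eta>0$ there is a constant $C_\eta$ such that, for all $n\ge2$, all distributions and all classes $\mathcal P$,*

$$\mathcal E_n\le C_\eta\, n^{\eta}\Big[\Big(\frac{\log M}{n}\Big)^{1/3}+\frac{\log M}{\sqrt n}\Big].$$

*Remark:* The leading constant is one, and the oracle is trained on all $n$ examples. If $\mathcal X=\mathbb R^d$ and $\mathcal P$ contains the Euclidean metric, the theorem of Stone (1977) then gives universal consistency whenever $\log M\le n^{1/2-\eta}$ for a fixed $\eta>0$.

Theorem 1 rests on the following uniform bound.

**Theorem 2.** *Let $\eta>0$, $\delta\in(0,1)$ and $L=\log(8n^2M/\delta)$. With probability at least $1-\delta$,*

$$\sup_{\rho\in\mathcal P,\,k}\big(R(\rho,k)-\hat R(\rho,k)\big)\le C_\eta\, n^{\eta}\Big[\Big(\frac Ln\Big)^{1/3}+\frac L{\sqrt n}\Big].$$

*Remark:* The bound applies however the metric was trained. It cannot be made two-sided. For even $n$, $k=n-1$ and fair labels independent of $X$, the sample is balanced with probability of order $n^{-1/2}$, and then $\hat R=1$ while $R=1/2$. This behavior of the majority rule is well known (Kearns & Ron, 1999; Nachum et al., 2025).

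Both terms in Theorem 1 are necessary.

**Proposition 3.** *There are constants $c,n_0>0$ such that, for all $n\ge n_0$ and $M\ge2$, some distribution and some class of $M$ metrics satisfy*

$$\mathcal E_n\ge c\min\Big\{1,\ \Big(\frac{\log M}{n}\Big)^{1/3}+\frac{\log M}{\sqrt n\,\log n}\Big\}$$

*for every choice of the minimizer.*

*Remark:* The worst-case sample size for excess risk $t$ is thus $(t^{-3}\log M+t^{-2}\log^2M)^{1+o(1)}$. On the same examples, training on half of the data and validating on the rest has excess risk $O(\sqrt{\log(nM)/n})$. So for $\sqrt n\log n\le\log M=o(n)$, hold-out validation succeeds and LOO fails.

## 4. Proof of the Main Results

We reduce $k$-NN to threshold rules with $0/1$ weights. Such rules are sensitive to small changes in the data only when their votes are nearly tied. We show that any excess of near ties is explained by a few linear constraints on the data (Lemmas 1 and 2). A few constraints cannot give many votes a spurious positive dependence on their own bits (Lemma 3). The remaining votes can be compared with hold-out predictions at geometrically increasing block sizes (Lemma 4).

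### 4.1 Additional notations and definitions

Let $\varepsilon$ be uniform on $\{\pm1\}^N$. Fix real thresholds $t_i$ and vectors $w_i\in\{0,1\}^N$ with the blind-spot property $w_i(i)=0$. For $I\subseteq[N]$, put

$$T_I(\varepsilon)=\sum_{i\in I}\varepsilon_i\operatorname{sgn}(\langle w_i,\varepsilon\rangle-t_i),\qquad \beta(N,L)=L^{1/3}N^{2/3}+L\sqrt N .$$

The core of the paper is the following inequality.

**Theorem 4.** *For every $\eta>0$ and $L\ge1$, we have $\mathbb P\big(T_{[N]}>C_\eta N^\eta\beta(N,L)\big)\le e^{-L}$.*

*Remark:* Nonnegative weights would not suffice. With weights $(i-j)^2-1$ for $j\ne i$, vote $i$ equals $\varepsilon_i$ plus a function of $\sum_j\varepsilon_j$, $\sum_j j\varepsilon_j$ and $\sum_j j^2\varepsilon_j$. Suitable thresholds then give $T_{[N]}=N$ with probability at least $cN^{-6}$.

Fix $\eta\in(0,1)$, let $K=N^\eta$, and assume that $N$ is large in terms of $\eta$. We write $A\lesssim B$ if $A\le(\log N)^CB$ with $C$ depending only on $\eta$. We write $\|u\|_{-F}$ for the Euclidean norm of $u$ on the coordinates outside $F$, and $\operatorname{gap}(x)$ for the distance from $x$ to $\{0,1\}$.

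For $1\le L\le\sqrt N$, let $\nu_*$ be the smallest power of two that is at least $(N/L)^{1/3}$. Each of $N/\nu_*$, $L\nu_*^2$ and $\sqrt{LN\nu_*}$ is then of order $L^{1/3}N^{2/3}$.

A *test* on $I$ is a triple $(i,\sigma,\nu)$, where $i\in I$ and $\sigma\in[1,N]$, $\nu\in[1,\nu_*]$ are powers of two. It *fires* at $\varepsilon$ if

$$|\langle w_i,\varepsilon\rangle-t_i|\le4\sigma. \tag{1}$$

### 4.2 Four lemmas

**Lemma 1.** *Let $u_1,\dots,u_r\in\mathbb R^N$ and $F_1\subseteq\dots\subseteq F_r\subseteq[N]$, and let $a=1/\log N$. Suppose that*

- *$\sum_{l:\,j\notin F_l}u_l(j)^2\le a$ for every $j$, and*
- *$\|u_l-v\|_{-F_l}\ge d_l$ for all $v\in\operatorname{span}(u_1,\dots,u_{l-1})$, where $0<d_l\le N$.*

*Then, for all real $s_1,\dots,s_r$,*

$$\mathbb P\big(|\langle u_l,\varepsilon\rangle-s_l|\le1\text{ for all }l\big)\le\prod_{l=1}^r\frac5{d_l}.$$

This is a multivariate Littlewood–Offord bound in the tradition of Halász (1977). We prove it with a Gaussian supermartingale.

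**Lemma 2.** *Let $1\le L\le\sqrt N$, $I\subseteq[N]$ and $\mathbb P(G)\ge e^{-L}$. There are $H\subseteq G$, a subspace $V\subseteq\mathbb R^N$, a set $F\subseteq[N]$, and a set of tests on $I$ called resolved, with the following properties.*

*(a) We have $\dim V\lesssim L$ and $|F|\lesssim L\nu_*^2$. The coordinates in $F$ and all forms $\langle h,\varepsilon\rangle$ with $h\in V$ are constant on $H$. Moreover, $|H|\ge2^{N-|F|}e^{-\Lambda}$ with $\Lambda\lesssim L$.*

*(b) Each resolved test $(i,\sigma,\nu)$ has a vector $h\in V$ and a set $J$ with $|J|\lesssim\nu^2$ and $\|w_i-h\|_{-(F\cup J)}\le4\sigma\nu$.*

*(c) At every $\varepsilon\in H$, the sum of $\nu$ over the unresolved tests that fire is $\lesssim K|I|$.*

The proof is a compression argument (cf. Littlestone & Warmuth, 1986). It separates large from small weights, as is usual for threshold functions (Servedio, 2007).

**Lemma 3.** *Let $V\subseteq\mathbb R^N$ be a subspace, $E\subseteq[N]$ and $Q\ge1$. Suppose that each $i\in E$ has a vector $h_i\in V$ with $\operatorname{gap}(h_i(i))>0$ and*

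$$\sum_{j\in E\setminus\{i\}}\min\Big\{1,\frac{\operatorname{gap}(h_i(j))^2}{\operatorname{gap}(h_i(i))^2}\Big\}\le Q.$$

*Then $|E|\le80\,Q\,(\dim V)^2$.*

The square in this bound is the source of the quadratic sample complexity. The proof combines the polynomial method for two-distance sets (Larman et al., 1977) with the rank bound for perturbed identity matrices (Alon, 2009).

**Lemma 4.** *Let $\varepsilon$ be uniform on a set $H\subseteq\{\pm1\}^U$ of density at least $e^{-\Lambda}$. Let $\varphi_i:H\to\{\pm1\}$ for $i\in I\subseteq U$. Let $B$ contain each element of $U$ independently with probability $p$, independently of $\varepsilon$. For a given $i$, draw $\varepsilon'$ uniformly among the elements of $H$ that agree with $\varepsilon$ outside $B\cup\{i\}$, and put*

$$\Phi(p)=\sum_{i\in I}\mathbb P\big(\varphi_i(\varepsilon)\ne\varphi_i(\varepsilon')\big).$$

*If $p_l=4^lp_0$ and $p_m=1/4$, then*

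$$\mathbb E\sum_{i\in I}\varepsilon_i\varphi_i(\varepsilon)\le2\Phi(p_0)+2\sum_{l<m}\sqrt{\frac{\Lambda\,\Phi(p_{l+1})}{p_l}}+\sqrt{8\Lambda|I|}.$$

The proof chains conditional expectations and uses Shearer's entropy argument (Chung et al., 1986).

### 4.3 Proof of the theorems

*Proof of Theorem 4:* We first prove the following claim.

**Claim.** *If $L\ge1$, $\mathbb P(G)\ge e^{-L}$ and $I\subseteq[N]$, there are $G'\subseteq G$ and $E\subseteq I$ such that $\log(1/\mathbb P(G'))\lesssim L$, $|E|\le|I|/K$, and $T_{I\setminus E}\lesssim K^{3/2}\beta(N,L)$ on $G'$.*

The claim is trivial if $L>\sqrt N$ or $I$ is empty. Otherwise apply Lemma 2, and let $\varepsilon$ be uniform on $H$.

*Step 1: near ties.* Let $\pi(i,\sigma)$ be the probability of (1). Call the pair $(i,\sigma)$ *resolved* if some test $(i,\sigma,\nu)$ is resolved. In that case, let $\nu(i,\sigma)$ be the least such $\nu$, and let $h_{i,\sigma}$ and $J_{i,\sigma}$ be given by (b). Otherwise put $\nu(i,\sigma)=2\nu_*$.

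If $\nu(i,\sigma)>1$, the test $(i,\sigma,\nu(i,\sigma)/2)$ is unresolved. Hence (c) gives

$$\sum_{i\in I}\sum_\sigma\nu(i,\sigma)\,\pi(i,\sigma)\lesssim K|I|. \tag{2}$$

*Step 2: exposed votes.* Call a resolved pair *exposed* if $\operatorname{gap}(h_{i,\sigma}(i))>\sigma/4$. For $\nu_0>0$, let $E$ consist of those $i\in I\setminus F$ that have an exposed pair with $\nu(i,\sigma)\le\nu_0$. This set is empty if $\nu_0<1$.

Otherwise choose one such pair for each $i\in E$. Since $\operatorname{gap}(h(j))\le|w_i(j)-h(j)|$, property (b) bounds the sum in Lemma 3 by $|J_{i,\sigma}|+256\nu_0^2\lesssim\nu_0^2$. In both cases $|E|\le(\log N)^CL^2\nu_0^2$.

Choose $\nu_0$ so that this bound equals $|I|/K$, and put $I_0=I\setminus(E\cup F)$. Every exposed pair with $i\in I_0$ has $\nu(i,\sigma)>\nu_0$. By (2),

$$\sum_{i\in I_0,\ (i,\sigma)\text{ exposed}}\pi(i,\sigma)\lesssim\frac{K|I|}{\nu_0}\lesssim K^{3/2}L\sqrt N. \tag{3}$$

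*Step 3: monotonicity.* For $i\in I_0$, let $\theta_i\in\{0,1\}$ be nearest to $h_{i,1}(i)$. If $(i,1)$ is unresolved, take $\theta_i=0$. Put $\tilde w_i=w_i+\theta_ie_i$ and $\varphi_i(\varepsilon)=\operatorname{sgn}(\langle\tilde w_i,\varepsilon\rangle-t_i)$. Adding $\theta_i\varepsilon_i$ moves the vote toward $\varepsilon_i$, so

$$T_{I\setminus E}\le|F|+\sum_{i\in I_0}\varepsilon_i\varphi_i(\varepsilon). \tag{4}$$

*Step 4: stability.* We bound $\Phi(p)$ in Lemma 4 for the index set $I_0$, with $U=[N]\setminus F$ and $\nu_*^{-2}\le p\le1/4$.

Suppose that $\varphi_i(\varepsilon)\ne\varphi_i(\varepsilon')$. Then $\Delta=|\langle\tilde w_i,\varepsilon-\varepsilon'\rangle|$ is a positive even integer. So $2\sigma\le\Delta\le4\sigma-2$ for a unique power of two $\sigma\in[1,N]$. The threshold lies between the two votes, so both $\varepsilon$ and $\varepsilon'$ satisfy (1). Let $c(i,\sigma)$ be the probability of a disagreement with this value of $\sigma$.

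We always have $c(i,\sigma)\le\pi(i,\sigma)$. For an unresolved pair, this is at most $\sqrt p\,\nu(i,\sigma)\pi(i,\sigma)$.

Now let $(i,\sigma)$ be resolved and not exposed, and drop the indices from $h,J,\nu$. The vector $z=\tilde w_i-h$ satisfies $\Delta=|\langle z,\varepsilon-\varepsilon'\rangle|$ by (a). It also satisfies $|z(i)|\le3\sigma/4$. For $\sigma=1$ this follows from the choice of $\theta_i$, and for $\sigma\ge2$ from $|z(i)|\le1+\sigma/4$.

Let $u$ be $z$ with its coordinates in $F\cup J\cup\{i\}$ set to zero, so that $\|u\|\le4\sigma\nu$. If $B$ misses $J$, then $|\langle u,\varepsilon-\varepsilon'\rangle|\ge\sigma/2$. Define

$$\xi(\varepsilon,B)=\sum_j(\mathbf 1\{j\in B\}-p)\,u(j)\,\varepsilon_j .$$

Then $\xi(\varepsilon,B)-\xi(\varepsilon',B)=(1-p)\langle u,\varepsilon-\varepsilon'\rangle$. So one of the two values of $\xi$ has magnitude at least $\sigma/8$.

Each of $\varepsilon$ and $\varepsilon'$, taken separately, is uniform on $H$ and independent of $B$. For fixed $\varepsilon$, the variable $\xi$ is centered with variance at most $16p\sigma^2\nu^2$. Chebyshev's inequality now gives

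$$c(i,\sigma)\le\pi(i,\sigma)\min\{1,\ p|J|+2048\,p\nu^2\}\lesssim\sqrt p\,\nu\,\pi(i,\sigma).$$

Summing over all pairs and using (2) and (3), we get

$$\Phi(p)\lesssim K\sqrt p\,N+K^{3/2}L\sqrt N. \tag{5}$$

The first term is an analogue, on $H$, of the $\sqrt p$ noise sensitivity bound of Peres (2004).

*Step 5: chaining.* Write $S=K^{3/2}L\sqrt N$. Apply Lemma 4 with $p_0=\nu_*^{-2}$. By (4) and (5),

$$\mathbb E\,T_{I\setminus E}\lesssim L\nu_*^2+\frac{KN}{\nu_*}+S+\sqrt{KLN\nu_*}+\sqrt{L\nu_*^2S}+\sqrt{LN}\lesssim K^{3/2}\beta(N,L).$$

Since $|T_{I\setminus E}|\le N$, Markov's inequality shows that $T_{I\setminus E}\le\mathbb E\,T_{I\setminus E}+1$ on at least a fraction $1/(2N+1)$ of $H$. Taking this subset as $G'$ proves the claim.

To finish, start from any $G$ with $\mathbb P(G)\ge e^{-L}$ and from $I=[N]$. Apply the claim repeatedly, replacing $(G,I)$ by $(G',E)$. The index set is empty after at most $\lfloor1/\eta\rfloor+1$ applications, and $L$ has grown by only a power of $\log N$. Hence $G$ contains a point with $T_{[N]}\le N^{2\eta}\beta(N,L)$.

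The event $\{T_{[N]}>N^{2\eta}\beta(N,L)\}$ contains no such point, so its probability is below $e^{-L}$. We rename $\eta$ and choose $C_\eta$ to cover small $N$. ∎

*Proof of Theorem 2:* Draw $2n$ i.i.d. examples and an independent uniform $n$-subset $S\subseteq[2n]$. Train on $S$, keeping the order of the indices, and let $R'(\rho,k)$ be the error on the other $n$ examples. Given the training sample, Chebyshev's inequality gives $R'\ge R-n^{-1/2}$ with probability at least $3/4$ for any one $(\rho,k)$. Therefore

$$\mathbb P\big(\sup(R-\hat R)>t+n^{-1/2}\big)\le\tfrac43\,\mathbb P\big(\sup(R'-\hat R)>t\big). \tag{6}$$

Fix the $2n$ examples, a neighbor table and $k$. Let $\varepsilon_i=1$ for $i\in S$ and $\varepsilon_i=-1$ otherwise. Let $f_i$ be the prediction at $X_i$ made from $S\setminus\{i\}$. Then

$$2n(R'-\hat R)=\sum_{i=1}^{2n}\varepsilon_iY_if_i .$$

Put $\kappa_{+1}=\lfloor k/2\rfloor+1$ and $\kappa_{-1}=\lceil k/2\rceil$. These sum to $k+1$. Hence the predicted label is the label $y$ that first occurs $\kappa_y$ times as the training neighbors are scanned in order.

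For $i$ with $Y_i=y$, let $A_i$ be the set of $j\ne i$ with label $y$ that precede, in the order of $i$, the $\kappa_{-y}$-th member of $S$ with label $-y$. If there is no such member, $A_i$ contains all $j\ne i$ with label $y$. Then

$$Y_if_i=\operatorname{sgn}\big(|A_i\cap S|-\kappa_y+\tfrac12\big). \tag{7}$$

Use (7) as a definition for subsets $S$ of any size, and let $\varepsilon$ be uniform on $\{\pm1\}^{2n}$ for the moment. The set $A_i$ depends only on the bits of the class $-y$. Conditionally on those bits, $\sum_{i:Y_i=y}\varepsilon_iY_if_i$ is a sum of the form in Theorem 4.

Apply Theorem 4 to both classes, and then condition on $|S|=n$, which has probability at least $1/(2n+1)$. For $t=C_\eta(2n)^\eta\beta(2n,L)/n$, this gives

$$\mathbb P(R'-\hat R>t)\le2(2n+1)e^{-L}.$$

A union bound over tables and $k$ bounds (6) by $8n^2Me^{-L}=\delta$. ∎

*Proof of Theorem 1:* Integrate Theorem 2 over $\delta$ and absorb powers of $\log n$ into $n^\eta$. This shows that $\mathbb ER(\hat\rho,\hat k)-\inf_{\rho,k}\mathbb E\hat R(\rho,k)$ obeys the stated bound. It remains to compare $\mathbb E\hat R$, which is the risk with $n-1$ examples, with $\mathbb ER$.

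Fix $(\rho,k)$. Write $g$ and $g^{(j)}$ for the predictions at $X$, and let $\pi=\frac1n\sum_j\mathbb P(g\ne g^{(j)})$. Then $|\mathbb E\hat R-\mathbb ER|\le\pi$. Put $b=\mathbb EY$.

Deleting an example can only move the vote away from its label, so $Y_j(g-g^{(j)})=2\cdot\mathbf 1\{g\ne g^{(j)}\}$. Since $g^{(j)}$ is independent of $Y_j$,

$$2n\pi=\mathbb E\Big[g\sum_j(Y_j-b)\Big]+b\sum_j\mathbb E[g-g^{(j)}]\le\sqrt{n(1-b^2)}+2n|b|\pi .$$

Thus $\pi^2(1-|b|)\le1/(2n)$.

At most $k$ deletions can change the prediction. If any does, each label occurs at least $k/2$ times in the sample. So the number of such deletions is at most twice the number of examples with the less probable label, which gives $\pi\le1-|b|$. The two bounds yield $\pi\le(2n)^{-1/3}$. ∎

## 5. Concluding Remarks and Future Work

By viewing LOO predictions as blind-spot rules on a fixed double sample, we determined the worst-case price of learning a metric for $k$-NN, up to $n^{o(1)}$. The rate changes form at $\log M\approx n^{1/4}$ and stops vanishing at $\log M\approx\sqrt n$.

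Three questions remain. We do not know whether $n^{o(1)}$ can be replaced by a power of $\log n$. Our example for the second term uses $k$ of order $n$, so the sharp rate under a prescribed cap on $k$ is still to be found. Finally, the lower bound concerns the worst class of a given size, and particular classes, such as Mahalanobis metrics, may behave better.

## References

- Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*
- Azadkia, M. (2019). Optimal choice of $k$ for $k$-nearest neighbor regression. arXiv:1909.05495.
- Bax, E., Weng, L., and Tian, X. (2014). Speculate-correct error bounds for $k$-nearest neighbor classifiers. arXiv:1410.2500.
- Celisse, A. and Mary-Huard, T. (2018). Theoretical analysis of cross-validation for estimating the risk of the $k$-nearest neighbor classifier. *JMLR*.
- Chung, F., Graham, R., Frankl, P., and Shearer, J. (1986). Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A*.
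- Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.
- Devroye, L. and Wagner, T. (1979). Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inf. Theory*.
- Goldberger, J., Roweis, S., Hinton, G., and Salakhutdinov, R. (2004). Neighbourhood components analysis. *NIPS*.
- Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*
- Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Comput.*
- Larman, D., Rogers, C., and Seidel, J. (1977). On two-distance sets in Euclidean space. *Bull. London Math. Soc.*
- Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report.
- Moon, T. (2017). A denoising loss bound for neural network based universal discrete denoisers. arXiv:1709.03657.
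- Moore, A. and Lee, M. (1994). Efficient algorithms for minimizing cross validation error. *ICML*.
- Nachum, I., Urbanke, R., and Weinberger, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.
- Peres, Y. (2004). Noise stability of weighted majority. Preprint.
- Rogers, W. and Wagner, T. (1978). A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.*
- Servedio, R. (2007). Every linear threshold function has a low-weight approximator. *Comput. Complexity*.
- Stone, C. (1977). Consistent nonparametric regression. *Ann. Statist.*
- Verma, N. and Branson, K. (2015). Sample complexity of learning Mahalanobis distance metrics. *NIPS*.

## Appendix: Detailed Proofs

### A.1 Proof of Proposition 3

Throughout, $n$ is large, $L=\log M$, and $c$ denotes positive absolute constants.

**The distribution and the metrics.** Let $Y$ be a fair sign. The input has one informative feature $X^0$, equal to $Y$ with probability $\gamma$ and to $0$ otherwise. It also has $M-1$ i.i.d. noise features, independent of $(X^0,Y)$. Each noise feature consists of a *type* $b$ from a finite set and an independent uniform *priority* $u\in[0,1]$.

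Let $\lambda(b,b')\in\{0,1,2\}$ be a symmetric function, specified below. For $x\ne x'$, put

$$\rho_0(x,x')=1+\tfrac12|x^0-x'^0|,\qquad\rho_l(x,x')=1+\tfrac13\lambda(b_l,b_l')+\tfrac17(u_l+u_l')\quad(1\le l<M).$$

All these values lie in $[1,2]$, so each $\rho_l$ is a metric. For $l\ge1$, neighbors are sorted by $\lambda$ and then by priority, and $R(\rho_l,k)=1/2$.

Define the score $\Gamma(\rho,k)=n(1-2\hat R(\rho,k))$, and let $S=\sum_iY_i$. Suppose that for some $k$ and some $\Delta\ge n^{0.6}$,

$$\mathbb P\big(\Gamma(\rho_1,k)\ge\Delta\mid Y_1,\dots,Y_n\big)\ge c/M\quad\text{whenever }|S|\le\sqrt n. \tag{8}$$

By symmetry, the left side depends only on $S$. We show that (8) implies $\mathcal E_n\ge c\Delta/n$ for $\gamma=\Delta/(4n)$.

Given the labels, the $M-1$ noise scores are independent. So one of them reaches $\Delta$ with probability at least $c$.

For $\rho_0$ and any $k$, let $\tilde g(v)$ be the $k$-NN prediction at a new point with $x^0=v$. Deleting example $i$ can only move this vote away from $Y_i$. Hence, for all $k$,

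$$\Gamma(\rho_0,k)\le\sum_iY_i\,\tilde g(X_i^0)\le\#\{i:X_i^0\ne0\}+\Big|\sum_{i:X_i^0=0}Y_i\Big|.$$

The right side is less than $\Delta$ with probability $1-o(1)$. So a noise metric is selected with probability at least $c$.

The Bayes risk is $(1-\gamma)/2$. The rule $(\rho_0,1)$ attains it once both values $X^0=\pm1$ occur in the sample, which fails with probability at most $2e^{-\gamma n/2}$. Thus $\mathcal E_n\ge c\gamma$. We now give two constructions that satisfy (8).

**First construction, for $L\le\sqrt n$.** Let $r=\lfloor L^{2/3}n^{1/3}/4\rfloor$, $m=2\lfloor n/(4r)\rfloor$ and $k=m-1$. Types are uniform on $[r]$, and $\lambda(b,b')=\mathbf 1\{b\ne b'\}$.

With probability $1-o(1)$, every type occurs at least $m$ times. Condition on such types and on the priorities, leaving the labels random. Let $A_b$ be the label sum of the $m$ examples of type $b$ with the smallest priorities. If $A_b\ne0$, then $|A_b|\ge2$, and every LOO prediction in type $b$ equals $\operatorname{sgn}(A_b)$.

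All $A_b$ are nonzero with probability at least $(1-m^{-1/2})^r\ge e^{-L}$. Given this event, they are independent and symmetric, with $\mathbb E|A_b|\ge\sqrt{m/2}$ and $\mathbb EA_b^2\le2m$. By Chebyshev's inequality, with conditional probability at least $1/2$,

$$\sum_b|A_b|\ge\tfrac12r\sqrt m\qquad\text{and}\qquad\Big|\sum_bA_b\Big|\le2\sqrt n.$$

At least $n/2$ labels remain, and they are still fair and independent. They bring $S$ to any prescribed value $s\equiv n \pmod 2$ with $|s|\le\sqrt n$ with probability at least $c/\sqrt n$. Their contribution to the score is below $-n^{0.6}$ with probability at most $\exp(-n^{0.2}/2)$.

Since $\mathbb P(S=s)\le n^{-1/2}$, inequality (8) holds with $\Delta=r\sqrt m/4\ge cL^{1/3}n^{2/3}$.

**Second construction, for $L\ge n^{1/4}$.** Let $m_0$ be a large absolute constant, and put

$$r=\Big\lfloor\min\Big\{\frac L{6\log n},\sqrt{\frac n{4m_0}}\Big\}\Big\rfloor,\qquad m=\Big\lfloor\frac n{4r^2}\Big\rfloor,\qquad k=2(r-1)^2m.$$

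With probability $2r^2m/n\in[1/4,1/2]$, the type is a uniform cell of an $r\times r$ grid. Otherwise it is a special type $*$. Let $\lambda=0$ for two cells that share neither a row nor a column, $\lambda=2$ for equal cells, and $\lambda=1$ in all other cases.

Condition on labels with $|S|\le\sqrt n$. Let $\Omega$ be the event that every row and every column contains exactly $rm$ examples of each label. For each label, exactly $r^2m$ examples fall in the grid with probability at least $c/\sqrt n$. The balanced outcome is the mode of a uniform multinomial law, so its probability is at least $(n+1)^{-r}$. Applying this to the rows and columns of both labels gives $\mathbb P(\Omega)\ge n^{-5r}$.

Given $\Omega$, write $m+\xi$ and $m+\zeta$ for the numbers of positive and negative examples in one cell. These are independent hypergeometric variables with mean $m$ and common variance in $[m/2,m]$.

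By inclusion–exclusion, the examples at level $\lambda=0$ from this cell consist of $k/2+\xi$ positives and $k/2+\zeta$ negatives. Their vote $\xi-\zeta$ therefore equals the label sum of the cell, although none of them lies in the cell.

All examples in the cell have the same $k$ neighbors. This set is obtained from the level-0 set by deleting $|\xi+\zeta|$ examples or by adding that many at level 1. If $\xi\zeta<0$, then $|\xi-\zeta|>|\xi+\zeta|$, so the sign of the vote is unchanged. Hence the cell contributes at least

$$\psi(\xi,\zeta)=|\xi-\zeta|\,\big(\mathbf 1\{\xi\zeta<0\}-\mathbf 1\{\xi\zeta\ge0\}\big)$$

to the score.

For independent standard normal $Z,Z'$, we have $\mathbb E\psi(Z,Z')=\mathbb E\min\{|Z|,|Z'|\}>0$. The function $\psi$ is homogeneous of degree one and almost everywhere continuous. A standardized hypergeometric variable tends to a normal one whenever its variance tends to infinity. By uniform integrability, $\mathbb E\psi(\xi,\zeta)\ge c\sqrt m$ once $m_0$ is large.

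The sum of $\psi$ over the cells thus has mean at least $cr\sqrt n$, and it never exceeds $n$. So it reaches half its mean with conditional probability at least $1/n$.

It remains to treat the type $*$, whose examples order all others by priority alone. Since $n/8\le k\le n/2$, the first $k+1$ labels in that order have a sum of magnitude at least $3$ with probability at least $1/2$, independently of the types. On this event all examples of type $*$ receive the same prediction. On $\Omega$ their label sum is $S$, so they contribute at least $-\sqrt n$.

Altogether, $\Gamma(\rho_1,k)\ge cr\sqrt n$ with probability at least $n^{-5r-1}/2\ge1/M$. This gives (8) with $\Delta\ge c\min\{n,L\sqrt n/\log n\}$.

The first term of the proposition dominates when $L<n^{1/4}$, and the second dominates when $L>\sqrt n$. In between, both constructions apply. ∎

### A.2 Proof of Lemma 1

Reveal the coordinates of $F_1$ one at a time and then *activate* row 1. Next reveal $F_2\setminus F_1$ and activate row 2, and so on. After activating row $r$, reveal all remaining coordinates.

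At any time, let $U$ be the unrevealed set, and let $c_j$ be column $j$ of the active rows. Let $x$ have entries $\sum_{j\notin U}u_l(j)\varepsilon_j-s_l$, one for each active row $l$. With $b=1/(1-a)$, define

$$\Sigma=\mathrm{Id}+b\sum_{j\in U}c_jc_j^\top,\qquad Z=(\det\Sigma)^{-1/(2b)}\exp\big(-\tfrac12x^\top\Sigma^{-1}x\big).$$

Initially $Z=1$.

*Revealing coordinate $j$.* Put $A=(\Sigma-bc_jc_j^\top)^{-1}$ and $\alpha=c_j^\top Ac_j$. Then $\alpha\le\|c_j\|^2\le a$. Using $\cosh y\le e^{y^2/2}$,

$$\mathbb E_{\varepsilon_j}\exp\big(-\tfrac12(x+\varepsilon_jc_j)^\top A(x+\varepsilon_jc_j)\big)\le e^{-\alpha/2}\exp\big(-\tfrac12x^\top(A-Ac_jc_j^\top A)x\big).$$

Since $b/(1+b\alpha)\ge1$,

$$\Sigma^{-1}=A-\frac b{1+b\alpha}Ac_jc_j^\top A\preceq A-Ac_jc_j^\top A.$$

The determinant factor in $Z$ grows by $(1+b\alpha)^{1/(2b)}\le e^{\alpha/2}$. So $Z$ does not increase in conditional expectation.

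*Activating row $l$.* The matrix $\Sigma$ gains a row and a column, which cannot decrease $x^\top\Sigma^{-1}x$. Its determinant is multiplied by the Schur complement

$$\min_{y\in\mathbb R^{l-1}}\Big(1+\|y\|^2+b\,\Big\|u_l-\sum_{m<l}y_mu_m\Big\|_{-F_l}^2\Big)\ge d_l^2 .$$

So $Z$ is multiplied by at most $d_l^{-(1-a)}\le e/d_l$.

At the end, $Z=e^{-\|x\|^2/2}$, which is at least $e^{-r/2}$ on the event in question. That event therefore has probability at most $\prod_le^{3/2}/d_l\le\prod_l5/d_l$. ∎

### A.3 Proof of Lemma 2

Assume that $I$ is nonempty. Let $n_T\lesssim|I|$ be the number of tests, and let $a=1/\log N$.

We work in rounds, starting from $H=G$, $V=\{0\}$ and $F=\emptyset$. Throughout, the forms in $V$ are constant on $H$. Each test $\tau=(i,\sigma,\nu)$ carries a vector $h_\tau\in V$ and a set $J_\tau$, initially $0$ and $\emptyset$. Put

$$D_\tau=\|w_i-h_\tau\|_{-(F\cup J_\tau)}.$$

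A test is declared resolved as soon as $D_\tau\le4\sigma\nu$. It may also be declared *settled*, as described below. All other tests are *live*.

**One round.** Suppose that $\mathbb P(H)\ge e^{-\Lambda}$ with $\Lambda\ge1$. For each live test, put $u_\tau=\nu(w_i-h_\tau)/D_\tau$. This vector has norm $\nu$ outside $F\cup J_\tau$. Since $\langle h_\tau,\varepsilon\rangle$ is constant on $H$, there is a number $s_\tau$ such that every $\varepsilon\in H$ at which $\tau$ fires lies in the slab

$$\mathcal S_\tau=\{\varepsilon:|\langle u_\tau,\varepsilon\rangle-s_\tau|\le1\}.$$

Add to $J_\tau$ all $j\notin F\cup J_\tau$ with $u_\tau(j)^2>a/2$. There are at most $2\nu^2/a$ of them.

For a list $\tau_1,\dots,\tau_l$ of live tests, define $F_0^+=F$ and, recursively,

$$F_l=F_{l-1}^+\cup J_{\tau_l},\qquad F_l^+=F_l\cup\Big\{j:\sum_{m\le l,\ j\notin F_m}u_{\tau_m}(j)^2>a/2\Big\}.$$

Then

$$|F_l^+|\le|F|+\sum_{m\le l}|J_{\tau_m}|+2l\nu_*^2/a. \tag{9}$$

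Call a live test $\tau$ *far* from the list if $\|u_\tau-v\|_{-(F_l^+\cup J_\tau)}\ge\nu_\tau/K$ for all $v\in\operatorname{span}(u_{\tau_1},\dots,u_{\tau_l})$. Call a list *admissible* if each entry is far from the list of its predecessors.

An admissible list satisfies the assumptions of Lemma 1 with $d_l=\nu_{\tau_l}/K$. Indeed, each term in a column sum is at most $a/2$, and the sum receives no further terms once it exceeds $a/2$.

Let $r=\lceil\Lambda\rceil+1$, and define

$$W(\varepsilon)=\sum_{\text{admissible }(\tau_1,\dots,\tau_r)}\ \prod_{l=1}^r\nu_{\tau_l}\mathbf 1\{\varepsilon\in\mathcal S_{\tau_l}\}.$$

For $\varepsilon$ uniform on the whole cube, Lemma 1 gives $\mathbb EW\le(5Kn_T)^r$.

Say that a list *explains* $\varepsilon$ if

$$\sum_{\tau\text{ far from the list}}\nu_\tau\mathbf 1\{\varepsilon\in\mathcal S_\tau\}\le15Kn_T. \tag{10}$$

If no admissible list of length less than $r$ explains $\varepsilon$, then extending lists one entry at a time shows that $W(\varepsilon)>(15Kn_T)^r$. By Markov's inequality, this has probability at most $3^{-r}\le\mathbb P(H)/2$.

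So at least half of $H$ is explained by some list of length less than $r$. There are at most $((n_T+1)(N+1))^r$ choices of such a list together with the values of $\langle w_i,\varepsilon\rangle$ for its entries. Keep the most popular choice, and restrict $H$ to the points that it explains and that have those values. The new $\Lambda$ is $O(\Lambda\log N)$.

Add the vectors $w_i$ of the list to $V$, and replace $F$ by $F_l^+$. Declare the tests that are far from the list settled. The bound (10) holds for them at every point of the new $H$, and hence on all later subsets.

The vectors $u_{\tau_m}$ of the list belong to the new $V$. So for each test that is not far, we can update $h_\tau$ to make $D_\tau$ smaller than $1/K$ times its value at the start of the round.

**Conclusion.** Initially $D_\tau\le\sqrt N$, so no test is live after $\lceil1/\eta\rceil$ rounds. At that point $\Lambda\lesssim L$, $\dim V\lesssim L$ and $|J_\tau|\lesssim\nu_\tau^2$. By (9), $|F|\lesssim L\nu_*^2$.

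Property (b) holds because $F$ only grows. Property (c) follows by summing (10) over the rounds. Finally, restrict $H$ to its most popular assignment on $F$, which gives (a). ∎

### A.4 Proof of Lemma 3

Put $x_{ij}=\operatorname{gap}(h_i(j))/\operatorname{gap}(h_i(i))$. Keep each element of $E$ independently with probability $1/(2Q)$. Given that $i$ is kept, the sum of $\min\{1,x_{ij}^2\}$ over the other kept $j$ is less than $1$ with probability at least $1/2$. Hence there is $E'\subseteq E$ with

$$|E'|\ge\frac{|E|}{4Q}\qquad\text{and}\qquad\sum_{j\in E'\setminus\{i\}}x_{ij}^2<1\quad\text{for all }i\in E'.$$

Let $q(y)=y^2-y$. With $g=\operatorname{gap}(y)$, we have $g(1+g)/3\le|q(y)|\le g(1+g)$ for all real $y$. So the matrix

$$A_{ij}=\frac{q(h_i(j))}{q(h_i(i))},\qquad i,j\in E',$$

has unit diagonal and satisfies $|A_{ij}|\le3x_{ij}$ off the diagonal. Thus $\operatorname{tr}A=|E'|$ and $\|A\|_{\mathrm F}^2\le10|E'|$. The inequality $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\|A\|_{\mathrm F}^2$ gives $\operatorname{rank}(A)\ge|E'|/10$.

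The rows of $A$ lie in the span of a basis of $V$ and the coordinatewise products of pairs of basis vectors, all restricted to $E'$. Hence $\operatorname{rank}(A)\le2(\dim V)^2$, and the lemma follows. ∎

### A.5 Proof of Lemma 4

For a fixed $B\subseteq U$, the chain rule and subadditivity of the entropy $\mathsf H$ give

$$\sum_{i\in B}\big(\log2-\mathsf H(\varepsilon_i\mid\varepsilon_{U\setminus B})\big)\le\Lambda.$$

By Pinsker's inequality,

$$\sum_{i\in B}\mathbb E\big(\mathbb E[\varepsilon_i\mid\varepsilon_{U\setminus B}]\big)^2\le2\Lambda. \tag{11}$$

Take nested random sets $B_0\subseteq\dots\subseteq B_m$, independent of $\varepsilon$, where $B_l$ contains each element independently with probability $p_l$. Let $\mu_i^l$ and $\varphi_i^l$ be the conditional means of $\varepsilon_i$ and $\varphi_i(\varepsilon)$, given these sets and the coordinates outside $B_l\cup\{i\}$.

The variable $\mu_i^l$ is independent of the event $\{i\in B_l\}$. Averaging (11) over $B=B_l$ therefore gives

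$$\sum_{i\in I}\mathbb E(\mu_i^l)^2\le2\Lambda/p_l.$$

Given the conditioning, $\varepsilon$ and $\varepsilon'$ are independent and identically distributed. Hence

$$\sum_i\mathbb E|\varphi_i-\varphi_i^0|\le2\Phi(p_0),\qquad\sum_i\mathbb E(\varphi_i^l-\varphi_i^{l+1})^2\le\sum_i\mathbb E(\varphi_i-\varphi_i^{l+1})^2=2\Phi(p_{l+1}).$$

The difference $\varphi_i^l-\varphi_i^{l+1}$ depends on $\varepsilon$ only outside $B_l\cup\{i\}$. Therefore

$$\mathbb E[\varepsilon_i\varphi_i]=\mathbb E[\varepsilon_i(\varphi_i-\varphi_i^0)]+\sum_{l<m}\mathbb E[\mu_i^l(\varphi_i^l-\varphi_i^{l+1})]+\mathbb E[\mu_i^m\varphi_i^m].$$

Sum over $i\in I$. The first term is at most $2\Phi(p_0)$. The Cauchy–Schwarz inequality, with $|\varphi_i^m|\le1$ and $p_m=1/4$, bounds the others as claimed. ∎
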